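# Even convexity, Lagrange multipliers, and complexity in convex polynomial optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vicente-Pérez and Volle proved that strong duality holds at every feasible perturbation of an optimization problem whose value function has an evenly convex strict epigraph. We study how far this criterion can be improved for convex polynomial programs in which every right-hand side is perturbed. We first show that the criterion fails exactly when some point satisfies an explicit rank condition, involving at most as many constraints as there are variables. For rational convex quadratic data, we deduce that any failure is witnessed by a rational perturbation of polynomial size, and that deciding the criterion is coNP-complete. The lower bound already holds for linear programs with one square added to one constraint. For convex quartic data, with linear equations perturbed as well, we reduce Hilbert's tenth problem over ℚ to the question of whether strong duality fails at some feasible rational perturbation.

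**Keywords:** Evenly convex set, strict epigraph, strong duality, convex quadratic constraint, coNP-completeness.

**Mathematics Subject Classification (2020):** 90C25, 90C46, 90C60, 52A20.

## 1 Introduction

A set is *evenly convex* when it is an intersection of open halfspaces. The notion is due to Fenchel [8]. It was carried over to functions, through their epigraphs, in [16], and its uses in optimization are surveyed in [6]. Vicente-Pérez and Volle [19] connected it with perturbational duality by means of two sets: the projection $\Omega$ of the epigraph of the perturbation function, and the strict epigraph $\Omega_s$ of the value function. Even convexity of $\Omega$ excludes a duality gap at every feasible perturbation [19, Thm. 6.1]. Even convexity of $\Omega_s$ gives dual attainment as well [19, Thm. 6.3].

The second hypothesis concerns a set which is known only implicitly, and one would like to replace it by an equally general condition that can be verified from the data. Convex polynomial programs are a natural test case. For them $\Omega$ is always closed [2, 11], so dual attainment is the only issue. We shall see that, unless NP = coNP, no such condition has short certificates, even when the program contains a single nonlinear monomial.

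The closest earlier result that we know is Pataki's characterization of badly behaved semidefinite systems [14]. In the present language it decides the closedness of $\Omega$ for dual feasible semidefinite programs in standard form, with certificates for both answers in the real number model. It does not concern $\Omega_s$. Ahmadi and Zhang [1] proved hardness results for testing primal attainment in a single nonconvex polynomial program. Optimality at one fixed right-hand side, without a constraint qualification, is well understood through directions of constancy [3] and facial reduction [5], and we use ideas from both. To our knowledge, the complexity of the existence of multipliers at all right-hand sides of a convex quadratic program has not been determined before.

Section 2 collects the facts about convex polynomials that we need. In Section 3 we prove that $\Omega_s$ fails to be evenly convex if and only if there is an *obstruction*, a degenerate optimal point at which the relevant gradients satisfy exactly one linear relation. Section 4 shows that, for rational convex quadratic data, an obstruction can be chosen rational and of polynomial size. This holds for any number of quadratic constraints, although such constraints may have only exponentially long solutions at a given right-hand side. Section 5 contains the matching lower bound, and hence coNP-completeness. Section 6 shows that the rationality theorem stops at degree two. For convex quartic programs with perturbed linear equations, strong duality at all feasible integer perturbations is undecidable. The same follows for rational perturbations from the recent solution of Hilbert's tenth problem over ℚ [4, 13].

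## 2 Even convexity of polynomial value functions

In what follows $f_0,\dots,f_m$ are convex polynomials in $(u,y)\in\mathbb R^n\times\mathbb R^k$, and $\nabla$ denotes the gradient with respect to $u$. For a perturbation $(x,y)\in\mathbb R^m\times\mathbb R^k$ we consider
$$(P_{x,y})\qquad h(x,y):=\inf_{u\in\mathbb R^n}\{f_0(u,y): f_i(u,y)\le x_i,\ i=1,\dots,m\}.$$
The case $k=0$ is ordinary Lagrangian duality. In general, $y$ can be read as the right-hand side of linear equations $u'=y$ in additional variables $u'$. The two sets of [19, Section 6] are
$$\Omega=\{(x,y,r):\exists u,\ f_0(u,y)\le r,\ f_i(u,y)\le x_i,\ i=1,\dots,m\},$$
$$\Omega_s=\{(x,y,r):h(x,y)<r\}.$$

The dual problem $(D_{x,y})$ consists in maximizing $\langle\xi,(x,y)\rangle-h^*(\xi)$ over $\xi$. A perturbation is *feasible* if it lies in $\operatorname{dom}h$. At such a point, *strong duality* means $\inf(P_{x,y})=\max(D_{x,y})$. It is automatic when $h(x,y)=-\infty$, and it is equivalent to $\partial h(x,y)\ne\emptyset$ when $h(x,y)$ is finite [19, (10)].

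In the latter case, a *multiplier* is a vector $\nu\in\mathbb R^m_+$ such that
$$\inf_u\Big\{f_0(u,y)+\sum_i\nu_i(f_i(u,y)-x_i)\Big\}=h(x,y).$$
If $u$ is any optimal solution, this amounts to the Karush–Kuhn–Tucker conditions at $u$.

A convex polynomial in one variable which is bounded above on a half-line is affine. Together with [15, Thm. 8.8], this gives the following fact. If a convex polynomial $g$ is bounded above on a half-line with direction $d$, then there is $c\ge0$ such that
$$g(v+td)=g(v)-ct\qquad\text{for all }v\text{ and all }t\in\mathbb R. \tag{1}$$
In particular, (1) holds with $c=0$ if $g$ is constant on a nontrivial segment with direction $d$.

The next lemma is the classical argument behind the Frank–Wolfe type theorems of [2, 11]. We include its proof because we need this precise form.

**Lemma 2.1.** *Let $g_1,\dots,g_r$ be convex polynomials and let $(b^l)$ be a bounded sequence in $\mathbb R^r$. If each system $g_i(v)\le b^l_i$, $i=1,\dots,r$, is consistent, then these systems admit a bounded sequence of solutions.*

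*Proof.* We use induction on $r$, the case $r=0$ being trivial. Let $v^l$ be the solution of least norm. If $(v^l)$ is unbounded, then along a subsequence $\|v^l\|\to\infty$ and $v^l/\|v^l\|\to d$. Convexity gives $g_i(td)\le g_i(0)$ for $t\ge0$, so each $g_i$ satisfies (1) with some $c_i\ge0$.

If all the $c_i$ were zero, minimality of the norm would give $v^l\perp d$, which is impossible. The induction hypothesis therefore applies to the inequalities with $c_i=0$ and provides bounded solutions of those. Adding $td$ to them, for one sufficiently large $t$, we satisfy the other inequalities too. □

**Proposition 2.2.** *The set $\Omega$ is closed. In particular, $h$ is lower semicontinuous and its finite values are attained. Where $h$ is finite, it is subdifferentiable if and only if a multiplier exists. Moreover, these conditions are equivalent:*

*(i) $\Omega_s$ is evenly convex.*

*(ii) Strong duality holds at every feasible perturbation.*

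*(iii) A multiplier exists whenever $h(x,y)$ is finite.*

*Proof.* Closedness follows from Lemma 2.1 in the variables $(u,u')$, after writing $u'=y$ as a system of inequalities. Hence $\Omega=\operatorname{epi}h$, and $h$ is evenly convex.

Let $h(x,y)$ be finite. If $(-\nu,\eta)\in\partial h(x,y)$, then $\nu\ge0$, since $h$ is nonincreasing in $x$. The subgradient inequality at $((f_i(v,y))_{i\ge1},y)$, for arbitrary $v$, shows that $\nu$ is a multiplier.

Conversely, let $\nu$ be a multiplier and $u$ an optimal solution. Put $\ell:=f_0+\sum_i\nu_if_i$ and $\eta:=\nabla_y\ell(u,y)$. Since $\nabla\ell(u,y)=0$, every feasible point $v$ of $(P_{x',y'})$ satisfies
$$f_0(v,y')\ge\ell(v,y')-\langle\nu,x'\rangle\ge h(x,y)-\langle\nu,x'-x\rangle+\langle\eta,y'-y\rangle.$$
Thus $(-\nu,\eta)\in\partial h(x,y)$.

Both (ii) and (iii) now say that $h$ is subdifferentiable wherever it is finite. As $h$ is evenly convex, this is equivalent to (i) by [19, Cor. 3.3 and Prop. 3.4]. □

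For these programs, then, the hypothesis of [19, Thm. 6.3] is also necessary for its conclusion. What remains is to express it in terms of the data.

## 3 Failure of even convexity via a rank condition

Let $N_i$ be the subspace of those $d\in\mathbb R^n$ for which $f_i(u+td,y)=f_i(u,y)$ for all $u,y,t$. For $K\subset\{1,\dots,m\}$ we put
$$N_K:=\bigcap_{i\in K}N_i,\qquad W_K:=N_K^\perp,$$
with $N_\emptyset=\mathbb R^n$. For $i\in K$, the gradient $\nabla f_i$ takes its values in $W_K$ and is invariant under translations of $u$ by $N_K$. We omit $y$ from the notation when it is fixed.

**Lemma 3.1.** *Fix $y$, a point $u$, a subspace $N\subset\mathbb R^n$ and a set $H\subset\{1,\dots,m\}$. Suppose that $\theta_0\ge0$, that $\theta_i>0$ for $i\in H$, and that*
$$\theta_0\nabla f_0(u)+\sum_{i\in H}\theta_i\nabla f_i(u)\in N^\perp.$$
*Let $C:=\{v\in u+N: f_i(v)\le f_i(u),\ i\in H\}$.*

*(i) If $\theta_0>0$, then $u$ minimizes $f_0$ on $C$.*

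*(ii) If $\theta_0=0$, then $C=u+(N\cap N_H)$.*

*Proof.* The point $u$ minimizes $\theta_0f_0+\sum_{i\in H}\theta_if_i$ on $u+N$, which gives (i). If $\theta_0=0$, the same fact forces each $f_i$, $i\in H$, to be constant on the convex set $C$. By (1), $v-u\in N_H$ for every $v\in C$. The reverse inclusion is clear. □

**Definition 3.1.** An *obstruction* consists of a point $(u,y)$, disjoint sets $J,R\subset\{1,\dots,m\}$ with $J\neq\emptyset$, and strictly positive vectors $\lambda\in\mathbb R^J$, $\mu\in\mathbb R^R$ such that
$$\sum_{j\in J}\lambda_j\nabla f_j(u,y)=0, \tag{2}$$
$$\nabla f_0(u,y)+\sum_{i\in R}\mu_i\nabla f_i(u,y)\in W_J, \tag{3}$$
$$\operatorname{rank}\{\nabla f_i(u,y): i\in\{0\}\cup J\cup R\}=|J|+|R|. \tag{4}$$

Conditions (2) and (3) form an optimality certificate of the kind studied in [3]. Condition (4) says that (2) is, up to a factor, the only linear relation among these gradients. Given (2), it is the nonvanishing of a minor, so it survives small changes of the point. This will be essential in Section 4.

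**Theorem 3.2.** *For convex polynomials $f_0,\dots,f_m$, these conditions are equivalent:*

*(i) $\Omega_s$ is not evenly convex.*

*(ii) There exists an obstruction.*

*Given an obstruction, strong duality fails at the feasible perturbation $(x,y)$ defined by*
$$x_i:=f_i(u,y)\quad(i\in J\cup R),\qquad x_i:=f_i(u,y)+1\quad(i\notin J\cup R). \tag{5}$$

*Proof.* (ii) ⇒ (i) By (2) and Lemma 3.1(ii), the feasible set of $(P_{x,y})$ lies in $u+N_J$. By (3) and Lemma 3.1(i), $u$ is optimal. A multiplier would vanish outside $J\cup R$, and so would give a linear relation in which $\nabla f_0(u,y)$ has coefficient one. This is excluded by (2) and (4), and Proposition 2.2 applies.

(i) ⇒ (ii) By Proposition 2.2, some problem $(P_{x,y})$ has a finite value and no multiplier. Fix this $y$. For $I\subset\{1,\dots,m\}$ and $x\in\mathbb R^I$, let $h_I(x)$ be the value of the program which keeps only the constraints in $I$. Call $(I,x)$ *bad* if $h_I(x)$ is finite and that program has no multiplier. Choose a bad pair $(I,x)$ with $|I|$ minimal. For this $I$ we have:

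(∗) If $(I,x')$ is bad, then deleting any one constraint strictly lowers the optimal value.

Indeed, otherwise the smaller program would have a multiplier, and appending a zero would give one for $(I,x')$. It follows from (∗) and convexity that all the constraints of a bad pair $(I,x')$ are active at each of its optimal solutions.

*Step 1: choice of $J$.* Let $\bar u$ be optimal for $(I,x)$. As there is no multiplier, the Fritz John conditions give a nonzero $\lambda\ge0$ with $\sum_{i\in I}\lambda_i\nabla f_i(\bar u)=0$. Choose $\lambda$ with minimal support $J$. Every linear relation among the $\nabla f_j(\bar u)$, $j\in J$, is then a multiple of $\lambda$, because any other relation could be used to reduce the support.

For $K\subset I$ put $C_K:=\{v:f_i(v)\le x_i,\ i\in K\}$, and call $K$ *rigid* if $C_K=\bar u+N_K$. The set $J$ is rigid by Lemma 3.1(ii), so the gradients $\nabla f_j$, $j\in J$, are constant on $C_J$. Neither rigidity nor the above properties of $\lambda$ change if $\bar u$ is replaced by another optimal solution.

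*Step 2: the constraints outside $J$ can be relaxed.* Define $x^\varepsilon_i:=x_i$ for $i\in J$ and $x_i^\varepsilon:=x_i+\varepsilon$ for $i\in I\setminus J$. We claim that $(I,x^\varepsilon)$ is bad for some $\varepsilon>0$.

Monotonicity and lower semicontinuity give $h_I(x^\varepsilon)\to h_I(x)$ as $\varepsilon\downarrow0$. By Lemma 2.1, along some sequence $\varepsilon\downarrow 0$ there are optimal solutions $u^\varepsilon$ of $(I,x^\varepsilon)$ which converge. Their limit is optimal for $(I,x)$, so we may take it to be $\bar u$. If the claim fails, each of these programs has a multiplier $\nu^\varepsilon$.

The empty set is rigid and does not contain $J$. Let $K$ be maximal among the rigid sets which do not contain $J$, and put
$$H:=I\setminus(J\cup K),\qquad T:=W_K+\operatorname{span}\{\nabla f_j(\bar u):j\in J\setminus K\}.$$
Since $u^\varepsilon\in C_J$, the Karush–Kuhn–Tucker conditions imply
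$$\nabla f_0(u^\varepsilon)+\sum_{i\in H}\nu_i^\varepsilon\nabla f_i(u^\varepsilon)\in T.$$
Dividing by $1+\sum_{i\in H}\nu^\varepsilon_i$ and passing to a subsequence, we obtain
$$\theta_0\nabla f_0(\bar u)+\sum_{i\in I\setminus K}\theta_i\nabla f_i(\bar u)\in W_K. \tag{6}$$
Here $\theta_0$ and the $\theta_i$, $i\in H$, are nonnegative with sum one, while the $\theta_j$, $j\in J\setminus K$, are real numbers.

Now $J\setminus K\ne\emptyset$ and $\sum_{j\in J\setminus K}\lambda_j\nabla f_j(\bar u)\in W_K$. Adding a suitable real multiple of this vector to (6), we may assume that $\theta_j\ge0$ on $J\setminus K$ and that $\theta_{j_0}=0$ for some $j_0\in J\setminus K$.

Apply Lemma 3.1 with $N=N_K$. If $\theta_0>0$, then $\bar u$ remains optimal when constraint $j_0$ is deleted, contrary to (∗). If $\theta_0=0$, then $K\cup\{i\in I\setminus K:\theta_i>0\}$ is rigid, strictly contains $K$, and omits $j_0$. This contradicts the choice of $K$, and the claim is proved.

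*Step 3: the rank condition.* Take $\varepsilon>0$ such that $(I,x^\varepsilon)$ is bad, let $u$ be an optimal solution, and put $R:=I\setminus J$. Since $u\in C_J$, relation (2) holds.

On the affine set $C_J$, the point $\bar u$ satisfies the relaxed constraints in $R$ strictly. Slater's theorem therefore gives $\mu\ge0$ satisfying (3). Every $\mu\geq0$ satisfying (3) is strictly positive, since a constraint with $\mu_i=0$ could be deleted by Lemma 3.1(i), contrary to (∗). Consequently the vectors $\nabla f_i(u)$, $i\in R$, are linearly independent modulo $W_J$. Otherwise we could move $\mu$ along a relation until one coordinate vanishes.

Finally, suppose that $\sum_{i\in\{0\}\cup I}\beta_i\nabla f_i(u)=0$. Reducing modulo $W_J$ and using (3), we get $\beta_i=\beta_0\mu_i$ for $i\in R$. If $\beta_0\ne0$, then dividing by $\beta_0$ and adding a large multiple of $\lambda$ produces a multiplier for $(I,x^\varepsilon)$, which is impossible. Hence $\beta$ is supported on $J$, and it is a multiple of $\lambda$ by Step 1. This proves (4). □

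**Corollary 3.3.** *The set $\Omega_s$ is evenly convex if and only if this is so for every subprogram with at most $n$ of the inequality constraints.*

*Proof.* By (4), an obstruction involves at most $n$ constraints. Its definition does not refer to the remaining ones. □

**Example 3.1.** The number $n$ cannot be lowered. Take $k=0$, $f_0=u_1$, $f_1=u_1^2+u_2+\dots+u_n$ and $f_i=-u_i$ for $2\le i\le n$. Then $u=0$, $J=\{1,\dots,n\}$, $R=\emptyset$ and $\lambda=(1,\dots,1)$ form an obstruction. Every proper subprogram has value $-\infty$ at every right-hand side, so its strict epigraph is the whole space.

## 4 Rational obstructions for quadratic data

In this section the $f_i$ have degree at most two and rational coefficients. The *size* of a rational object is the length of its binary encoding. We use the standard polynomial bounds for rational linear algebra and linear programming [17].

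Convex quadratic systems do not in general have short solutions, as Khachiyan's well-known example $u_1\ge2$, $u_{i+1}\ge u_i^2$ shows. Moreover, (2) and (3) are bilinear in the weights and the point. Obstructions nevertheless admit short descriptions.

**Theorem 4.1.** *Let $f_0,\dots,f_m$ be rational convex polynomials of degree at most two. If $\Omega_s$ is not evenly convex, then there is a rational obstruction whose size is bounded by a fixed polynomial in the size of the data.*

*Proof.* Theorem 3.2 provides a real obstruction. We keep its sets $J,R$ and vary its other components. Write
$$\nabla f_i(u,y)=Q_iu+B_iy+a_i.$$
By joint convexity, $Q_i$ is positive semidefinite and $\operatorname{range}B_i\subset\operatorname{range}Q_i$. Hence $N_i=\ker Q_i\cap a_i^\perp$, and the orthogonal projector $\Pi$ onto $N_J$ is rational of polynomial size.

Put $Q(\lambda):=\sum_{j\in J}\lambda_jQ_j$ and $Q'(\mu):=Q_0+\sum_{i\in R}\mu_iQ_i$, and define $B(\lambda),a(\lambda),B'(\mu),a'(\mu)$ in the same way. Conditions (2) and (3) become the following linear system in $u$:
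$$Q(\lambda)u=-B(\lambda)y-a(\lambda),\qquad \Pi Q'(\mu)u=-\Pi\big(B'(\mu)y+a'(\mu)\big). \tag{7}$$

Let
$$S:=\sum_{j\in J}\operatorname{range}Q_j,\qquad S':=\sum_{i\in\{0\}\cup R}\operatorname{range}Q_i.$$
For strictly positive $\lambda,\mu$, the ranges of $Q(\lambda)$ and $Q'(\mu)$ are $S$ and $S'$. Furthermore, $Q(\lambda)$ vanishes on $N_J$, and positive semidefiniteness gives $\operatorname{range}(\Pi Q'(\mu)\Pi)=\Pi S'$. It follows that the map
$$u\mapsto(Q(\lambda)u,\ \Pi Q'(\mu)u)$$
has range $S\times\Pi S'$. Its rank $\rho$ is thus the same for all positive weights. For any $y$, the positive weights for which (7) is consistent form the set
$$\Lambda:=\{(\lambda,\mu):\lambda>0,\ \mu>0,\ a(\lambda)\in S,\ \Pi a'(\mu)\in\Pi S'\}.$$
This is the intersection of a rational affine subspace with an open orthant, and it is nonempty.

Choose a $\rho\times\rho$ submatrix of the coefficient matrix of (7) which is nonsingular at the given obstruction. Let $\delta(\lambda,\mu)$ be its determinant, with $\delta=1$ if $\rho=0$. Let $t\in\mathbb R^{n-\rho}$ list the coordinates of $u$ outside the chosen columns, and write $\omega=(\lambda,\mu,y,t)$.

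If $(\lambda,\mu)\in\Lambda$ and $\delta(\lambda,\mu)\ne0$, then (7) is consistent of rank $\rho$, so it is equivalent to the chosen rows. It has exactly one solution $u(\omega)$ with the prescribed coordinates $t$. By Cramer's rule, the entries of $\delta\,u(\omega)$ are polynomials in $\omega$ of degree at most $n+1$.

Put $\sigma:=|J|+|R|\le n$. By (4), some minor $\pi(u,y)$ of order $\sigma$ of the matrix of gradients is nonzero at the given obstruction. It has degree at most $\sigma$. Therefore
$$\Psi(\omega):=\delta(\lambda,\mu)^{\sigma+1}\,\pi(u(\omega),y)$$
is a polynomial of degree at most $D:=n(n+2)$ which does not vanish identically on $\Lambda\times\mathbb R^k\times\mathbb R^{n-\rho}$. Every point of this set at which $\Psi\ne0$ yields an obstruction.

The set $\Lambda$ contains a rational point $b_0$ of polynomial size, obtained by maximizing the smallest coordinate, capped at one, in a linear program. The direction space of its affine hull has a rational basis $b_1,\dots,b_e$ of polynomial size. After dividing this basis by a power of two with polynomially bounded exponent, we have
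$$b_0+c_1b_1+\dots+c_eb_e\in\Lambda\qquad\text{for all }c\in\{0,\dots,D\}^e.$$
In the coordinates $(c,y,t)$, the polynomial $\Psi$ is nonzero and has degree at most $D$. It cannot vanish on the whole grid of points with coordinates in $\{0,\dots,D\}$. At a grid point where it does not vanish, the vectors $\lambda,\mu,y$ and $u(\omega)$ are rational of polynomial size. □

**Corollary 4.2.** *For rational convex data of degree at most two, these conditions are equivalent:*

*(i) $\Omega_s$ is evenly convex.*

*(ii) Strong duality holds at every feasible rational perturbation.*

*If they fail, strong duality fails at a feasible rational perturbation of polynomial size. Deciding them is a problem in coNP.*

*Proof.* Proposition 2.2 gives (i) ⇒ (ii). If (i) fails, apply (5) to the obstruction of Theorem 4.1. Conditions (2)–(4) for a rational obstruction can be checked in polynomial time by Gaussian elimination. □

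## 5 A lower bound via disjoint paths

If all the constraints are affine, multipliers exist at every optimal solution, and $\Omega_s$ is evenly convex. We now show that one square in one constraint already produces the full complexity allowed by Corollary 4.2.

We use the theorem of Fortune, Hopcroft and Wyllie [9] that it is NP-complete to decide whether a directed graph with distinct vertices $s_1,t_1,s_2,t_2$ has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. By adding the arcs $(t_1,s_2)$ and $(t_2,s_1)$, one sees that it is NP-complete to decide whether two given arcs lie on a common simple directed cycle. Cycles in graphs have served before to encode hard questions about linear inequalities, notably in [10].

**Theorem 5.1.** *For rational convex data of degree at most two, deciding whether $\Omega_s$ is evenly convex is coNP-complete. It remains so when $k=0$, the objective is linear, all the coefficients belong to $\{-1,0,1\}$, and the only nonlinear term is the square of one variable in one constraint.*

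*Proof.* Membership is Corollary 4.2. For hardness, let $(V,A)$ be a directed graph with distinct arcs $\alpha,\beta$. Take variables $t,w\in\mathbb R$ and $z\in\mathbb R^V$, and put $\ell_\alpha:=w$, $\ell_\beta:=-t$ and $\ell_a:=0$ for the other arcs. Consider
$$h(x):=\inf\big\{w:\ t^2-w\le x_*,\quad z_{\operatorname{head}(a)}-z_{\operatorname{tail}(a)}+\ell_a\le x_a\ \ (a\in A)\big\}.$$
A system of difference constraints is consistent exactly when it has no negative cycle. For given $t,w$, a suitable $z$ therefore exists if and only if
$$\sum_{a\in\gamma}\ell_a\le x(\gamma):=\sum_{a\in\gamma}x_a\qquad\text{for every simple directed cycle }\gamma. \tag{8}$$
We show that $\Omega_s$ is evenly convex if and only if no such cycle contains both $\alpha$ and $\beta$.

Suppose that none does. Each inequality in (8) is then a condition on $x$ alone, an upper bound for $w$, or a lower bound for $t$. Put
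$$b(x):=\max\big(\{0\}\cup\{-x(\gamma):\beta\in\gamma\}\big).$$
Every feasible point has $w\ge b(x)^2-x_*$. If a feasible point exists, then $t=b(x)$ and $w=b(x)^2-x_*$ satisfy all the bounds. Thus $h$ agrees on its domain with the finite convex function $b(x)^2-x_*$. At any point of $\operatorname{dom}h$, a subgradient of this function is a subgradient of $h$. By Proposition 2.2, $\Omega_s$ is evenly convex.

Suppose now that a simple cycle $\gamma_0$ contains both arcs. For $0\le\varepsilon\le1/4$ define $x^\varepsilon$ by
$$x^\varepsilon_*=0,\qquad x^\varepsilon_\beta=\varepsilon-\tfrac14,\qquad x^\varepsilon_a=0\ \ (a\in\gamma_0\setminus\{\beta\}),\qquad x^\varepsilon_a=1\ \ (a\notin\gamma_0).$$
The quadratic constraint and the inequality for $\gamma_0$ read
$$t^2\le w\le t-\tfrac14+\varepsilon. \tag{9}$$
They are satisfied by $t=\frac12-\sqrt\varepsilon$ and $w=t^2$. Any other simple cycle uses an arc outside $\gamma_0$, so it has $x^\varepsilon(\gamma)\ge3/4$, and this choice satisfies (8) for it as well. For $\varepsilon=0$, (9) forces $t=1/2$ and $w=1/4$. Hence
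$$h(x^0)=\tfrac14,\qquad h(x^\varepsilon)\le\tfrac14-\sqrt\varepsilon+\varepsilon.$$
As $\|x^\varepsilon-x^0\|=\varepsilon$, we get $\partial h(x^0)=\emptyset$, and $\Omega_s$ is not evenly convex. □

**Corollary 5.2.** *Assume NP ≠ coNP. Consider any sufficient condition for strong duality at all feasible perturbations whose validity has certificates of polynomial size, checkable in polynomial time. Then some program of the special form in Theorem 5.1 violates this condition although its set $\Omega_s$ is evenly convex.*

*Proof.* Otherwise, by Proposition 2.2, the condition would be equivalent on these programs to the even convexity of $\Omega_s$. A coNP-complete problem would then belong to NP. □

## 6 Quartic data and rational perturbations

There are no convex polynomials of degree three, so the next case is degree four. Here Corollary 4.2 fails.

**Example 6.1.** Minimize $w$ subject to $w^2+z^4-8z\le x$. The value function is $-(x+6\sqrt[3]2)^{1/2}$ on $[-6\sqrt[3]2,+\infty)$. Strong duality holds at every feasible rational $x$, but it fails at the irrational endpoint.

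We shall prove that no decidable condition can take the place of even convexity in Corollary 4.2, given the undecidability of Hilbert's tenth problem over ℚ. We need Faltings' theorem [7]: a smooth projective geometrically irreducible curve over ℚ of genus at least two has finitely many rational points.

**Lemma 6.1.** *There is a set $\mathcal K$ of four positive integers with the following property. If $r,s\in\mathbb Q$, $s\ne0$, and $z^3+sz=\kappa r$ has a rational solution for each $\kappa\in\mathcal K$, then $r=0$.*

*Proof.* Let $\varphi(t):=t(1+t)^2$ and
$$\Theta:=\{\theta\in\mathbb Q\setminus\{0\}:\ \theta,\,4\theta,\,9\theta\in\varphi(\mathbb Q)\}.$$
We first show that $\Theta$ is finite. For $j=1,2,3$, the equation $\varphi(t_j)=j^2\theta$ defines a cover of degree three of the $\theta$-line. Its local monodromy is a transposition at $0$ and at $-4/(27j^2)$, and a 3-cycle at $\infty$. It has no other branch points.

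The fibre product of these covers has degree 27. Its monodromy group projects onto each factor of $S_3\times S_3\times S_3$. For each $j$ it contains a transposition acting on the $j$th factor alone, and the conjugates of this transposition generate that factor. The group is therefore the whole product, and the curve is geometrically irreducible.

On the smooth projective model, the total ramification is 13 over $0$, 18 over $\infty$, and 9 over each of the other three branch points. The Riemann–Hurwitz formula gives $2g-2=-54+13+18+27=4$, so $g=3$. By Faltings' theorem, $\Theta$ is finite.

Choose a prime $p$ at which all the elements of $\Theta$ have valuation zero, and put $\mathcal K:=\{1,p,2p,3p\}$. A solution of $z^3+sz=\kappa r$ gives $\varphi(z^2/s)=\kappa^2r^2/s^3$. If $r\ne0$, the values $\kappa=p,2p,3p$ show that $\theta:=p^2r^2/s^3$ belongs to $\Theta$. The value $\kappa=1$ then shows that $\varphi(\mathbb Q)$ contains $\theta/p^2$, which has $p$-adic valuation $-2$. This is impossible, because a negative valuation of $\varphi(t)$ is a multiple of three. □

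The proof below includes the fact that a rational convex quartic in one variable with rational minimum has a rational minimizer (compare [18]). We use traces to prevent cancellation between several such minima.

**Theorem 6.2.** *From polynomials $q_1,\dots,q_e\in\mathbb Z[y_1,\dots,y_k]$ of degree at most two one can compute a program $(P_{x,y})$, with a linear objective and one convex quartic constraint with integer coefficients, and a polynomial $\chi\in\mathbb Z[y]$, such that the feasible rational perturbations at which strong duality fails are exactly*
$$\{(\chi(y),y):\ y\in\mathbb Q^k,\ q_1(y)=\dots=q_e(y)=0\}.$$

*Proof.* Let $r_1,\dots,r_L$ list the polynomials $\kappa q_j$ with $\kappa\in\mathcal K$. The set $\mathcal K$ is fixed once and for all, so this step is computable. Choose an integer $C\ge1$ such that, for every $l$, we have $|r_l(y)|\le C(1+\|y\|^2)$ and the Hessian of $zr_l(y)$ at $\zeta=(z,y)$ has norm at most $C(1+\|\zeta\|)$. Put
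$$s(y):=4C^2+\|y\|^2,\qquad g_l(z,y):=(z^2+s(y))^2-4zr_l(y).$$
The smallest eigenvalue of the Hessian of $g_l$ is at least $4(\|\zeta\|^2+4C^2-C-C\|\zeta\|)>0$, so $g_l$ is convex. Consider
$$h(x,y):=\inf\Big\{w:\ w^2+\sum_{l=1}^Lg_l(z_l,y)\le x\Big\}.$$
Let $v_l(y):=\min_zg_l(z,y)$ and $G:=\sum_lv_l$. Then $h(x,y)=-\sqrt{x-G(y)}$ on its domain $\{x\ge G(y)\}$. Strong duality holds for $x>G(y)$ by Slater's condition, and it fails for $x=G(y)$. It remains to find the $y\in\mathbb Q^k$ with $G(y)\in\mathbb Q$.

Fix $y\in\mathbb Q^k$ and omit it from the notation. The minimizer $z_l$ is the only real root of $z^3+sz-r_l$, and hence
$$v_l=sz_l^2-3r_lz_l+s^2. \tag{10}$$
From $g_l\ge s^2+2sz^2-4r_lz$, together with $|r_l|\le Cs$ and $s\ge4C^2$, we get
$$v_l\ge s^2-2r_l^2/s\ge s^2/2. \tag{11}$$

Let $\tau$ be the trace of the number field $\mathbb Q(z_1,\dots,z_L)$ over ℚ, divided by its degree. It is ℚ-linear and fixes ℚ. If $z_l$ is rational, then $v_l=\tau(v_l)$. If $z_l$ is irrational, the cubic is irreducible, so $\tau(z_l)=0$ and $\tau(z_l^2)=-2s/3$. In that case (10) and (11) give
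$$\tau(v_l)=s^2/3<v_l.$$
Consequently $G-\tau(G)=\sum_l(v_l-\tau(v_l))$ vanishes only if every $z_l$ is rational.

Thus $G(y)\in\mathbb Q$ implies $q_1(y)=\dots=q_e(y)=0$, by Lemma 6.1. Conversely, at a common zero of the $q_j$ every $z_l$ vanishes, and $G(y)=Ls(y)^2$. The theorem follows with $\chi:=Ls^2$. □

Matiyasevich's theorem [12] states that no algorithm decides whether an integer polynomial has an integer zero. The corresponding statement for rational zeros is proved in the recent preprint [13], and it also follows from [4]. Only part (ii) of the next corollary depends on these two preprints.

**Corollary 6.3.** *Consider programs $(P_{x,y})$ with a linear objective and one convex quartic constraint with integer coefficients, where $n$ and $k$ are part of the input. No algorithm decides whether strong duality holds*

*(i) at every feasible integer perturbation;*

*(ii) at every feasible rational perturbation.*

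*Proof.* Introducing variables for intermediate products turns a polynomial equation into a system of degree at most two, and preserves solvability over both ℤ and ℚ. Apply Theorem 6.2, noting that $\chi$ takes integer values at integer points. □

**Remark 6.1.** Strong duality at all feasible rational perturbations is therefore automatic in degree one, coNP-complete in degree two, and undecidable in degree four. The last statement uses the parameters $y$, and we do not claim it for $k=0$. For real perturbations, the question for rational convex polynomial data is decidable in every degree by Tarski's theorem and coNP-hard by Theorem 5.1. We have not determined its exact complexity beyond degree two.
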